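# On the Order of Differentiability of Conditional Expectation Functionals at Almost Every Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a random vector in $\mathbf{R}^d$, $d\ge 2$, with a bounded and compactly supported density, and let $Y$ and $Z$ have bounded regressions on $X$. This paper studies the smoothness of $\Gamma:\lambda\mapsto \mathbf{E}[Z\varphi(\mathbf{E}[Y|\lambda(X)])]$ when neither the density nor the regressions are assumed continuous. Suppose that $\varphi$ is smooth and that $Z$ is trimmed to the interior of a region where the density is bounded below. Then at almost every index $\lambda\in C^{d+2}$ without critical points, $\Gamma$ has a Taylor expansion of order $d-1$, uniformly over all perturbations in $C^{d+2}$. The order cannot be raised to $d$, and at linear indices it cannot be raised at all. We also find the sharp Hausdorff dimension of the exceptional set for each lower order. Without trimming, if $d\ge 6$ and $\varphi\in C^2$, then $\Gamma$ is Fréchet differentiable with a quadratic remainder at almost every index in $C^{d+2}$, critical points being allowed.

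Keywords and Phrases: Conditional Expectation Functionals, Generated Regressors, Prevalence, Smoothness of Projections, Semiparametric Models

AMS Classifications: 60, 62, 42

## 1 Introduction

Consider a random vector $X$ in $\mathbf{R}^d$, $d\ge2$, with compact support $S$, integrable random variables $Y$ and $Z$, and a map $\varphi:\mathbf{R}\to\mathbf{R}$. For a real function $\lambda$ of $x$, called an *index*, put

$$\Gamma(\lambda)\equiv\mathbf{E}\left[Z\cdot\varphi(\mathbf{E}[Y|\lambda(X)])\right]. \tag{1}$$

Song (2012) named $\Gamma$ a conditional expectation functional. When $\lambda$ is estimated in a first step, as a propensity score or a selection index usually is, the behavior of $\Gamma$ near $\lambda$ decides how the first-step error affects inference. This paper asks how smooth $\Gamma$ is when the distribution of the data has no smoothness at all.

Fix a closed ball $\mathcal{X}$ with $S$ in its interior. Write $C^k\equiv C^k(\mathcal{X})$ and $|h|_k\equiv\max_{|\beta|\le k}\sup_{\mathcal X}|\partial^\beta h|$, and let $s\equiv d+2$. For $\gamma\in\mathbf{R}^d$, let $\lambda_\gamma(x)\equiv\lambda(x)+\gamma^\top x$.

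**Definition 1:** (i) $\Gamma$ has an *expansion of order* $\alpha>0$ at $\lambda\in C^s$ if there is a continuous polynomial $\mathcal{P}$ on $C^s$ of degree at most $\alpha$ such that

$$\Gamma(\lambda+h)=\mathcal{P}(h)+o(|h|_s^\alpha)\quad\text{as }|h|_s\to0.$$

(ii) A property holds at *almost every* index in $\Lambda\subset C^s$ if, for each $\lambda\in C^s$, it holds at $\lambda_\gamma$ for Lebesgue almost every $\gamma$ such that $\lambda_\gamma\in\Lambda$.

Part (ii) follows the notion of prevalence of Hunt, Sauer and Yorke (1992), with the linear functions as the probe.

Song (2012) stated conditions for the uniform bound $|\Gamma(\lambda_1)-\Gamma(\lambda_2)|\le C\|\lambda_1-\lambda_2\|_\infty^2$, with a view to inference after slowly converging first steps (Song (2014)). On a convex class this bound forces $\Gamma$ to be constant, and Example 1 below shows that his conditions do not imply it. In general there is a linear term, whose form is known from Hahn and Ridder (2013). Related expansions appear in Ichimura and Lee (2010), Escanciano, Jacho-Chávez and Lewbel (2014), Mammen, Rothe and Schienle (2016), and Escanciano and Pérez-Izquierdo (2026). These works impose smoothness conditions, either on the distribution or on the conditional expectation itself.

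We show that at almost every index the dimension of $X$ supplies the smoothness. Let the density of $X$ and the regressions of $Y$ and $Z$ on $X$ be merely bounded. With fixed trimming and smooth $\varphi$, Theorem 1 gives an expansion of order $d-1$ at almost every index without critical points. So three continuous regressors suffice for a quadratic remainder. With four, the perturbation need only be small in $C^1$. Theorem 2 obtains a quadratic remainder without trimming when $d\ge5$, and allows critical points when $d\ge6$. Theorem 3 shows that $d-1$ is the exact number of derivatives in Theorem 1. In particular, two regressors do not suffice for a quadratic remainder.

Two earlier ideas are the starting points. One is the observation in Lemma 2 of Song (2012) that coarsening the conditioning variable has a second-order effect on $\Gamma$. The other is the classical fact that almost every linear projection of a compactly supported $L^2$ function has $(d-1)/2$ derivatives in $L^2$. (See Falconer (1982), and Peres and Schlag (2000) for nonlinear families.) That fact concerns one index at a time, whereas a neighborhood of a typical index may contain many exceptional ones. Our main estimate, Lemma 2, controls a whole infinite-dimensional ball of indices at once.

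## 2 Main Results

Let $\mu(x)\equiv\mathbf{E}[Y|X=x]$ and $\nu(x)\equiv\mathbf{E}[Z|X=x]$. The norms $\|\cdot\|_q$ refer to Lebesgue measure, $H^k$ is the $L^2$ Sobolev space, and $\hat w(\tau)\equiv\int w(t)e^{-i\tau t}dt$. Constants $C$ may change from line to line. An index is *regular* if its gradient does not vanish on $S$. It is *Morse* if its Hessian is invertible at each of its critical points in $S$.

**Assumption 1:** (i) $X$ has a bounded density $p$.
(ii) $|\mu|\le1$ and $|\nu|\le1$.
(iii) $\varphi$ is twice continuously differentiable.

**Assumption 2:** (i) $\varphi$ is infinitely differentiable.
(ii) There is a compact set $A$ such that $\nu=0$ outside $A$ and $p$ is bounded away from zero on a neighborhood of $A$.

Assumption 2(ii) is the usual fixed trimming, in which $Z$ is replaced by $Z1\{X\in A\}$. The next example explains why a polynomial is subtracted in Definition 1.

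**Example 1:** Let $X$ be uniform on $[0,1]^2$, $Y=Z=X_1$ and $\varphi(y)=y$. Take the indices $\theta x_1+(1-\theta)x_2$, $\theta\in[1/3,2/3]$, set to zero off the square. Assumptions 1–2 of Song (2012) hold. For his Assumption 2(ii), note that each index changes at rate at least $1/3$ along any segment in the square ending at $(0,0)$ or $(1,1)$.

At $\theta=1/2$, symmetry gives $\Gamma=1/4+1/24$. At $\theta=2/3$, the best linear predictor gives $\Gamma\ge1/4+1/15$. So $\Gamma$ is not constant, and Theorem 1 of that paper fails as stated. (The interchange of infimum and supremum in the proof of its Lemma 1 is not valid.) ■

For a Morse index $\lambda$ and an integrable function $g$ vanishing off $S$, define the push-forward density $T_\lambda g$ by

$$\int b(t)\,T_\lambda g(t)\,dt=\int b(\lambda(x))g(x)\,dx\quad\text{for all bounded Borel }b.$$

Let $f\equiv p\cdot(1,\mu,\nu)$ and $u=(u_1,u_2,u_3)\equiv T_\lambda f$. Then $m\equiv u_2/u_1$ and $z\equiv u_3/u_1$ are the regressions of $Y$ and $Z$ on $\lambda(X)$, and

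$$\Gamma(\lambda)=\int F(T_\lambda f)\,dt,\qquad F(u)\equiv u_3\varphi(u_2/u_1),\quad F(0)\equiv0. \tag{2}$$

Put $q\equiv z\varphi'(m)$. When $u\in H^1$, define

$$\psi(x)\equiv q'(\lambda(x))\{\mu(x)-m(\lambda(x))\}+(\varphi\circ m)'(\lambda(x))\{\nu(x)-z(\lambda(x))\}.$$

Since $\nabla F(u)=(-qm,q,\varphi(m))$ on $\{u_1>0\}$, we have

$$\psi(X)=(\nabla F(u))'(\lambda(X))\cdot(1,\mu(X),\nu(X))\quad\text{a.s.} \tag{3}$$

We coarsen the index by convolution. Fix an even Schwartz function $K$ with $0\le\hat K\le1$, $\hat K=1$ on $[-1,1]$ and $\hat K=0$ off $[-2,2]$. Let $K_\Delta\equiv\Delta^{-1}K(\cdot/\Delta)$ and $w^\Delta\equiv K_\Delta*w$. Put $M\equiv\lfloor(d+1)/2\rfloor$, so that $d-1<2M\le s-1$, and define a seminorm by

$$[w]_\Delta^2\equiv\frac1{2\pi}\int|\hat w(\tau)|^2\min\{1,|\Delta\tau|\}^{2M}d\tau .$$

**Lemma 1:** *Let $G:\mathbf{R}^k\to\mathbf{R}$ be smooth with $G(0)=0$, and let $w:\mathbf{R}\to\mathbf{R}^k$ be integrable with $\|w\|_\infty\le L$. Then for all $\Delta>0$,*

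$$\left|\int G(w)\,dt-\int G(w^\Delta)\,dt\right|\le C[w]_\Delta^2,$$

*where $C$ depends only on $G$, $L$, $K$ and $M$.*

**Proof:** We have $\|w^\Delta\|_\infty\le CL$, $\|w-w^\Delta\|_2\le[w]_\Delta$ and $\int(w-w^\Delta)=0$. By Taylor's formula, it suffices to bound

$$\int\{\nabla G(w^\Delta)-\nabla G(0)\}\cdot(w-w^\Delta)\,dt.$$

The Fourier transform of $w-w^\Delta$ vanishes for $|\tau|<1/\Delta$. Hence $w-w^\Delta=e^{(M)}$ for some $e\in H^M$ with $\|e\|_2\le\Delta^M[w]_\Delta$.

The inequality of Moser (1966) states that $\|(\Phi(v))^{(M)}\|_2\le C\|v^{(M)}\|_2$ for smooth $\Phi$ and bounded $v\in H^M$, with $C$ depending only on $\Phi$, $M$ and a bound for $\|v\|_\infty$. Therefore

$$\|(\nabla G(w^\Delta))^{(M)}\|_2\le C\|(w^\Delta)^{(M)}\|_2\le C\Delta^{-M}[w]_\Delta .$$

Integrating by parts $M$ times completes the proof. ■

In the rest of this section, $\Delta$ and $\delta$ range over sufficiently small numbers of the form $2^{-j}$. For a Morse index $\lambda\in C^s$, define

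$$\begin{aligned}\Omega_\lambda(\Delta)&\equiv\sup\left\{[T_{\lambda+h}(af)]_\Delta^2:\ |h|_s\le\Delta,\ |a|_{s-1}\le1\right\},\\ \omega_\lambda(\Delta)&\equiv\sup\left\{[T_{\lambda}(af)]_\Delta^2:\ |a|_{s-1}\le1\right\}.\end{aligned}$$

The following lemma is proved in the appendix.

**Lemma 2:** *Suppose that Assumptions 1(i)(ii) hold.*

*(i) At almost every regular index, $\Omega_\lambda(\Delta)=o(\Delta^{d-1})$ and $\sum_\Delta\Delta^{-(d-1)}\omega_\lambda(\Delta)<\infty$.*

*(ii) Let $\lambda\in C^s$ and $0<\beta<d-1$. Among the $\gamma$ for which $\lambda_\gamma$ is regular, the bound $\Omega_{\lambda_\gamma}(\Delta)=O(\Delta^\beta)$ holds outside a set of Hausdorff dimension at most $\beta+1$.*

*(iii) If $d\ge4$, then at almost every regular index there is a $C$ such that, for all $a\in C^1$ and all sufficiently small $h\in C^1$,*

$$\|T_{\lambda+h}(af)-T_\lambda(af)\|_2\le C|a|_1|h|_1 .$$

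*(iv) Almost every index in $C^s$ is Morse and satisfies $\Omega_\lambda(\Delta)=O(\Delta^\beta)$ for all $\beta<d-1$.*

We use Lemma 2 as follows. Let $|g|_s=1$ and $v_{i,\varepsilon}\equiv T_{\lambda+\varepsilon g}(g^if)$. Differentiating $(T_{\lambda+\varepsilon g}f)^\Delta(t)=\int K_\Delta(t-\lambda-\varepsilon g)f\,dx$ gives

$$\partial_\varepsilon^i(T_{\lambda+\varepsilon g}f)^\Delta=(-\partial_t)^iv_{i,\varepsilon}^\Delta . \tag{4}$$

Moreover, uniformly in $g$,

$$[v_{i,\varepsilon}]_\Delta^2\le C_i\Omega_\lambda(\Delta)\ \text{ for }0\le\varepsilon\le\Delta,\qquad[v_{i,0}]_\Delta^2\le C_i\omega_\lambda(\Delta). \tag{5}$$

The weight in $[\cdot]_\Delta$ equals one for $|\tau|\ge1/\Delta$. Hence

$$\sum_\Delta\Delta^{-2k}\omega_\lambda(\Delta)<\infty\quad\text{implies}\quad\sup_{|a|_{s-1}\le1}\|T_\lambda(af)\|_{H^k}<\infty. \tag{6}$$

**Theorem 1:** *Suppose that Assumptions 1–2 hold.*

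*(i) $\Gamma$ has an expansion of order $d-1$ at almost every regular index. If $d\ge3$, its linear term is $\mathbf{E}[\psi(X)h(X)]$ at almost every regular index.*

*(ii) Let $\lambda\in C^s$ and $0<\alpha<d-1$. The set of $\gamma$ such that $\lambda_\gamma$ is regular and $\Gamma$ has no expansion of order $\alpha$ at $\lambda_\gamma$ has Hausdorff dimension at most $\alpha+1$.*

*(iii) If $d\ge4$, then at almost every regular index there is a $C$ such that, for all sufficiently small $h\in C^1$,*

$$\left|\Gamma(\lambda+h)-\Gamma(\lambda)-\mathbf{E}[\psi(X)h(X)]\right|\le C|h|_1^2 .$$

**Proof:** Fix a regular index $\lambda$, and let $\lambda'$ range over a small $C^1$ neighborhood of it. On a cube of fixed size around any point of $S$, some partial derivative of $\lambda'$ is bounded away from zero. Changing variables in that coordinate shows that $\|T_{\lambda'}(af)\|_\infty\le C|a|_0$. By Assumption 2(ii), it also shows that $T_{\lambda'}p\ge c>0$ on a neighborhood of $\lambda'(A)$.

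Since $T_{\lambda'}(p\nu)$ vanishes off $\lambda'(A)$, (2) remains true for these $\lambda'$ when $F$ is multiplied by a smooth function of $u_1$ equal to zero below $c/4$ and one above $c/2$. In this proof $F$ denotes the product, which is smooth on $\mathbf{R}^3$ and vanishes near the origin. Identity (3) also remains true: nothing changes on the open set $\{u_1>c/2\}$, and both sides vanish when $\lambda(X)$ lies in the open set $\{u_1<c\}$.

Define

$$\Gamma_\Delta(h)\equiv\int F((T_{\lambda+h}f)^\Delta)\,dt,\qquad D_\Delta\equiv\Gamma_{\Delta/2}-\Gamma_\Delta.$$

For fixed $\Delta$, these are smooth functions on $C^s$ whose derivatives are bounded on bounded sets. We claim that for $j\ge0$, $|g|_s=1$ and $0\le\varepsilon\le\Delta$,

$$|\partial_\varepsilon^jD_\Delta(\varepsilon g)|\le C_j\Delta^{-j}\Omega_\lambda(\Delta),\qquad\left|\partial_\varepsilon^jD_\Delta(\varepsilon g)|_{\varepsilon=0}\right|\le C_j\Delta^{-j}\omega_\lambda(\Delta). \tag{7}$$

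To see this, let $U\equiv((-\Delta\partial_t)^iv_{i,\varepsilon}^{\Delta/4})_{0\le i\le j}$. Then $U$ is integrable, $\|U\|_\infty\le C_j$, and

$$[U]_{\Delta/2}\le[U]_\Delta\le C_j\max_{i\le j}[v_{i,\varepsilon}]_\Delta.$$

For $\Delta'\in\{\Delta,\Delta/2\}$ we have $K_{\Delta'}*K_{\Delta/4}=K_{\Delta'}$. So (4) and the chain rule give

$$\partial_\varepsilon^j\Gamma_{\Delta'}(\varepsilon g)=\Delta^{-j}\int G_j(U^{\Delta'})\,dt,$$

where $G_j$ is smooth, vanishes at zero, and depends only on $F$ and $j$. By Lemma 1, both integrals are within $C_j[U]_\Delta^2$ of $\int G_j(U)dt$. Now (5) yields (7).

Fix a small $\Delta_0$. Let $k\ge0$ be an integer with $\sum_\Delta\Delta^{-k}\omega_\lambda(\Delta)<\infty$. Let $\mathcal{P}$ be the sum of the degree $k$ Taylor polynomials at zero of $\Gamma_{\Delta_0}$ and of all $D_\Delta$, $\Delta\le\Delta_0$. By (7), each homogeneous part converges uniformly on the unit ball. By polarization, $\mathcal{P}$ is a continuous polynomial.

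Let $r\equiv|h|_s>0$ be small, and choose $\delta$ with $r\le\delta<2r$. By Lemma 1,

$$\Gamma(\lambda+h)=\Gamma_\delta(h)+O(\Omega_\lambda(\delta))=\Gamma_{\Delta_0}(h)+\sum_{\delta<\Delta\le\Delta_0}D_\Delta(h)+O(\Omega_\lambda(\delta)).$$

Apply Taylor's formula to $\Gamma_{\Delta_0}$ and to each $D_\Delta$ in this sum, using the first bound in (7). Use the second bound for the terms of $\mathcal{P}$ with $\Delta\le\delta$. This bounds $|\Gamma(\lambda+h)-\mathcal{P}(h)|$ by

$$C\Big\{r^{k+1}+\sum_{\delta\le\Delta\le\Delta_0}(\delta/\Delta)^{k+1}\Omega_\lambda(\Delta)+\sum_{\Delta\le\delta}(\delta/\Delta)^k\omega_\lambda(\Delta)\Big\}. \tag{8}$$

(i) Take $k=d-1$. Under the conclusion of Lemma 2(i), (8) is $o(r^{d-1})$. If $d\ge3$, then $u$ and $v\equiv T_\lambda(hf)$ are in $H^1$ by (6). By (3) and (4), the linear term is

$$-\lim_{\Delta\to0}\int\nabla F(u^\Delta)\cdot(v^\Delta)'dt=\int(\nabla F(u))'\cdot v\,dt=\mathbf{E}[\psi(X)h(X)].$$

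(ii) Take a noninteger $\beta\in(\alpha,d-1)$ and $k=\lfloor\beta\rfloor$. If $\Omega_\lambda(\Delta)=O(\Delta^\beta)$, then (8) is $O(r^\beta)$, because $\omega_\lambda\le\Omega_\lambda$. Dropping the terms of degree above $\alpha$ gives an expansion of order $\alpha$. Apply Lemma 2(ii) and let $\beta\downarrow\alpha$.

(iii) Assume the conclusions of Lemma 2(i)(iii). Then $G\equiv\nabla F(u)\in H^1$ and $\|T_{\lambda+h}f-u\|_2\le C|h|_1$. Hence, up to $O(|h|_1^2)$, the difference $\Gamma(\lambda+h)-\Gamma(\lambda)$ equals

$$\int G\cdot(T_{\lambda+h}f-u)\,dt=\int_0^1\!\!\int G'\cdot T_{\lambda+\varepsilon h}(hf)\,dt\,d\varepsilon .$$

This identity is clear for smooth $G$ and extends to $H^1$ by density. By Lemma 2(iii) with $a=h$, replacing $T_{\lambda+\varepsilon h}$ by $T_\lambda$ costs $O(|h|_1^2)$. The result follows from (3). ■

The next theorem dispenses with Assumption 2, so the density of the index may vanish anywhere.

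**Theorem 2:** *Suppose that Assumption 1 holds and $d\ge6$. Then at almost every index in $C^s$, $\mathbf{E}[\psi^2(X)]<\infty$ and*

$$\Gamma(\lambda+h)=\Gamma(\lambda)+\mathbf{E}[\psi(X)h(X)]+O(|h|_s^2)\quad\text{as }|h|_s\to0.$$

*If $d=5$, the same holds at almost every regular index.*

**Proof:** By Lemma 2(iv), or Lemma 2(i) when $d=5$, we may assume that $\lambda$ is Morse, $\Omega_\lambda(\Delta)=O(\Delta^4)$ and $\sum_\Delta\Delta^{-4}\omega_\lambda(\Delta)<\infty$. Write $h=rg$ with $|g|_s=1$, choose $\delta$ with $r\le\delta<2r$, and let $v_i\equiv v_{i,0}$. By (6), $u$, $v_1$ and $v_2$ are bounded in $H^2$ uniformly in $g$.

We first bound $R\equiv T_{\lambda+h}f-u+rv_1'$. For $0\le\varepsilon\le r$, splitting the frequencies into dyadic shells and using (5) gives

$$\|(v_{3,\varepsilon}^\delta)'''\|_2^2\le C+C\sum_{\Delta\ge\delta}\Delta^{-6}\Omega_\lambda(\Delta)\le C\delta^{-2}.$$

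By (4) and Taylor's formula, in $L^2$,

$$(T_{\lambda+h}f)^\delta=u^\delta-r(v_1^\delta)'+\tfrac12r^2(v_2^\delta)''+O(r^3/\delta).$$

Also $\|T_{\lambda+h}f-(T_{\lambda+h}f)^\delta\|_2$ and $\|u-u^\delta\|_2$ are at most $\Omega_\lambda(\delta)^{1/2}=O(r^2)$, and $\|v_1'-(v_1^\delta)'\|_2\le\delta\|v_1''\|_2$. Thus $\|R\|_2\le Cr^2$. Since $R$ vanishes off a fixed bounded interval, $\|R\|_1\le Cr^2$.

Next we control the denominator by an inequality of Glaeser type, as in Lions and Villani (1995). Let $w\in H^2$ be nonnegative, and let $\mathcal{M}$ be the centered Hardy–Littlewood maximal operator. For all real $e$,

$$0\le w(t+e)\le w(t)+ew'(t)+2e^2\mathcal{M}w''(t),$$

so $(w')^2\le8w\,\mathcal{M}w''$. Apply this to $w=u_1$ and to $w=u_1+V$, where $V$ is a component of $u$ or $v_1$. In each case $0\le w\le2u_1$. It follows that $v_1'=0$ on $\{u_1=0\}$. Since $\mathcal{M}$ is bounded on $L^2$ and $u_1$ has compact support, it also follows that

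$$\int_{\{u_1>0\}}\frac{|u'|^2+|v_1'|^2}{u_1}\,dt\le C. \tag{9}$$

On the convex cone $\{|u_2|,|u_3|\le u_1\}$, the function $F$ in (2) is Lipschitz and its Hessian is $O(1/u_1)$. For $u,w$ in this cone with $u_1>0$, treating the cases $|w-u|\le u_1/2$ and $|w-u|>u_1/2$ separately gives

$$|F(w)-F(u)-\nabla F(u)\cdot(w-u)|\le C\min\{|w-u|,\ |w-u|^2/u_1\}.$$

For $w=T_{\lambda+h}f=u-rv_1'+R$, the right side is at most $C(r^2|v_1'|^2/u_1+|R|)$. Where $u_1=0$, we have $|F(w)|\le C|R|$. Since $\nabla F$ is bounded, integration yields

$$\Gamma(\lambda+h)-\Gamma(\lambda)=-r\int_{\{u_1>0\}}\nabla F(u)\cdot v_1'\,dt+O(r^2).$$

Finally, $|(\nabla F(u))'|\le C|u'|/u_1$ and $|v_1|\le Cu_1$. By (3) and (9), $\mathbf{E}[\psi^2(X)]<\infty$. The same bounds allow integration by parts on each component of $\{u_1>0\}$ with no boundary terms, which turns the linear term into $\mathbf{E}[\psi(X)h(X)]$. ■

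These expansions are uniform in $h$, so they apply to any first-step estimator $\hat\lambda$ based on $n$ observations. At the indices covered by Theorem 1(iii),

$$\Gamma(\hat\lambda)-\Gamma(\lambda)=\int\psi\,(\hat\lambda-\lambda)\,p\,dx+o_P(n^{-1/2})\quad\text{whenever }|\hat\lambda-\lambda|_1=o_P(n^{-1/4}).$$

Theorem 1(i) for $d\ge3$ and Theorem 2 give the same with $|\cdot|_s$ in place of $|\cdot|_1$. On a finite-dimensional subspace of $C^s$, both norms are equivalent to the supremum norm, so cube-root consistent parametric first steps are included.

The null sets depend on the distribution of the data, and a regression built from a given index through a rough link may make that index exceptional. Smooth dependence on the index does no harm. The conclusions of Lemma 2 at $\lambda$ persist when a component of $f$ is multiplied by a $C^{s-1}$ function, such as a smooth function of $\lambda$.

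The last theorem concerns sharpness. Its first construction uses bounded Riesz products, as in Salem and Zygmund (1947), and places singularities on finer and finer grids, as in Jaffard (2000).

**Theorem 3:** *Let $\varphi(y)=y$, and let $p$ be a smooth, radial, compactly supported density that is positive for $|x|\le2$. For each statement below, there are continuous $\mu$ and $\nu$ such that $Y=\mu(X)$ and $Z=\nu(X)$ satisfy Assumptions 1–2 and the statement holds.*

*(i) $\Gamma$ has no expansion of order greater than $d-1$ at any linear index $\gamma^\top x$ with $\gamma_1\neq0$. For every $\alpha\in(0,d-1)$, the set of $\gamma\ne0$ at which it has no expansion of order $\alpha$ has Hausdorff dimension exactly $\alpha+1$.*

*(ii) $\Gamma$ has no expansion of order greater than $d-1/2$ at any infinitely differentiable index in some $C^2$ neighborhood of $x\mapsto x_1$.*

**Proof:** Write $x=(x_1,y)$ with $y\in\mathbf{R}^{d-1}$.

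(i) We take $\nu=\mu$. For $\theta\in\mathbf{R}^{d-1}$, let $\Pi_\theta$ be conditional expectation given $(1,\theta)^\top X$, and put $\Gamma_\mu(\theta)\equiv\mathbf{E}[(\Pi_\theta\mu)^2]$. Fix a nonzero continuous radial function $\chi$, $0\le\chi\le1$, supported in the unit ball. By rotation invariance, $c_0\equiv\Gamma_\chi(\theta)>0$ does not depend on $\theta$.

Given distinct points $\theta_1,\dots,\theta_J$, let

$$g(x)\equiv\operatorname{Im}\prod_{j=1}^J\left(1+iJ^{-1/2}\cos\big(3^j(x_1+\theta_j^\top y)\big)\right)=\sum_\xi g_\xi e^{i\xi^\top x}.$$

Then $|g|\le(1+1/J)^{J/2}\le2$. The frequencies $\sum_je_j3^j(1,\theta_j)$, $e_j\in\{0,\pm1\}$, have distinct first coordinates. Hence $g_0=0$, and $g_\xi=1/(2\sqrt J)$ at $\xi=3^j(1,\theta_j)$.

If $\xi$ is parallel to $(1,\theta)$, then $\Pi_\theta(\chi e^{iN\xi^\top x})=e^{iN\xi^\top x}\Pi_\theta\chi$. Otherwise the left side tends to zero in mean square as $N\to\infty$, by the Riemann–Lebesgue lemma on each hyperplane. Let $\mu_0$ be continuous and supported in the unit ball. The Riemann–Lebesgue lemma also removes the cross terms, so for each $\theta$,

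$$\lim_{N\to\infty}\Gamma_{\mu_0+\varepsilon\chi g(N\cdot)}(\theta)=\Gamma_{\mu_0}(\theta)+c_0\varepsilon^2\sum_{\xi\parallel(1,\theta)}|g_\xi|^2 .$$

The last sum is at least $1/(4J)$ at each $\theta_j$ and vanishes off a finite set, while $\Gamma_{\mu_0}$ is continuous. We can therefore choose $\theta_j'$ arbitrarily near $\theta_j$, and then $N$, so that $\mu=\mu_0+\varepsilon\chi g(N\cdot)$ satisfies

$$\Gamma_\mu(\theta_j)-\Gamma_\mu(\theta_j')>c_0\varepsilon^2/(8J),\qquad j=1,\dots,J. \tag{10}$$

Iterate this step, starting from zero. At stage $k\ge1$, choose $\varepsilon_k\in(0,2^{-k-1}]$ so small that the finitely many strict inequalities from earlier stages keep more than half of their original margins. This is possible because $\Gamma_\mu(\theta)$ is continuous in $\mu$ for the supremum norm.

Let the $\theta_j$ be the $J_k$ points of $r_k\mathbf{Z}^{d-1}\cap[-k,k]^{d-1}$, where $r_k\le2^{-k}$ is so small that

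$$b_k\equiv r_k^{d-1+1/k}\le c_0\varepsilon_k^2/(8J_k).$$

Choose $|\theta_j'-\theta_j|\le b_k^{k+1}$ in (10). The limit $\mu$ is continuous, $|\mu|\le1$, and $\Gamma_\mu(\theta_j)-\Gamma_\mu(\theta_j')\ge b_k$ for every pair of stage $k$.

Let $\alpha>0$. Suppose that $\theta$ is within $b_k^{1/\alpha}$ of a point of the $k$-th grid for infinitely many $k$. An expansion of order $\alpha$ at $(1,\theta)^\top x$ would give $b_k\le Cb_k^{k+1}+o(b_k)$ along these $k$, which is impossible. If $\alpha>d-1$, every $\theta$ has this property. Since $\Gamma(c\lambda)=\Gamma(\lambda)$ for $c\ne0$, the first claim follows.

For $\alpha<d-1$ we use the mass transference principle of Beresnevich and Velani (2006). It states that if $\rho_i\to0$, $0<\beta<d-1$, and $\limsup_iB(x_i,\rho_i^{\beta/(d-1)})$ has full Lebesgue measure in $\mathbf{R}^{d-1}$, then $\limsup_iB(x_i,\rho_i)$ has Hausdorff dimension at least $\beta$. The hypothesis holds for the balls of radii $b_k^{1/\alpha}$ around the grid points whenever $\beta<\alpha$. So the exceptional $\theta$ have dimension at least $\alpha$, and the cone over them has dimension at least $\alpha+1$. Theorem 1(ii) gives the reverse inequality.

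(ii) Fix a unit vector $e\in\mathbf{R}^{d-1}$. Let $\chi_\pm$ be smooth with $0\le\chi_\pm\le1/2$, positive at $(0,\pm e)$ and supported within $1/4$ of that point. With $N_k\equiv4^k$ and $q_\pm(x)\equiv x_1\pm(x_1^2+|y\mp e|^2)/2$, put

$$\mu\equiv\chi_+\sum_{k\ge1}k^{-2}\cos(N_kq_+),\qquad\nu\equiv\chi_-\sum_{k\ge1}k^{-2}\cos(N_kq_-).$$

Let $\lambda$ be smooth and close to $x_1$ in $C^2$. For small $\varepsilon$, let $x$ and $x'$ be the points with last coordinates $y$ and $y'$ at which the index $\lambda+\varepsilon e^\top y$ equals $t$. By (2),

$$\Gamma(\lambda+\varepsilon e^\top y)=\sum_{j,k}(jk)^{-2}\int b_\varepsilon(t,y,y')\cos(N_jq_+(x))\cos(N_kq_-(x'))\,dt\,dy\,dy'.$$

Here $b_\varepsilon$ is smooth in all variables including $\varepsilon$, compactly supported, and positive near $(0,e,-e)$.

On its support, $\partial_tq_+(x)$ and $\partial_tq_-(x')$ lie in $[2/3,4/3]$. So each phase $N_jq_+(x)\pm N_kq_-(x')$ has a $t$-derivative of modulus at least $\max(N_j,N_k)/3$, except for the difference with $j=k$. By repeated integration by parts in $t$, all other terms sum to a smooth function of $\varepsilon$.

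The remaining phases are $N_k\Psi_\varepsilon$, where $\Psi_\varepsilon\equiv q_+(x)-q_-(x')$. When $\lambda=x_1$,

$$\Psi_0=t^2+(|y-e|^2+|y'+e|^2)/2,\qquad\partial_\varepsilon\Psi_\varepsilon(0,e,-e)|_{\varepsilon=0}=-2.$$

Thus, for nearby $\lambda$, $\Psi_\varepsilon$ has a single critical point on the support. It is nondegenerate, and its critical value $\sigma(\varepsilon)$ satisfies $\sigma'(0)\ne0$. Stationary phase in $2d-1$ variables with a parameter (Hörmander (1990), Section 7.7) gives

$$\int b_\varepsilon e^{iN\Psi_\varepsilon}=N^{1/2-d}e^{iN\sigma(\varepsilon)}A_N(\varepsilon),$$

where each derivative of $A_N$ is bounded uniformly in $N\ge1$ and $A_N(0)$ has a nonzero limit.

Use $\tau\equiv\sigma(\varepsilon)-\sigma(0)$ as the variable, and multiply by a smooth cutoff equal to one near zero. Then $\Gamma(\lambda+\varepsilon e^\top y)$ becomes

$$W(\tau)=W_0(\tau)+\operatorname{Re}\sum_kk^{-4}N_k^{1/2-d}e^{iN_k\tau}B_k(\tau),$$

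where $W_0$ and the $B_k$ form a bounded family in $C_c^\infty(\mathbf{R})$ and $|B_k(0)|$ has a positive limit.

Let $\vartheta$ be a Schwartz function with $\hat\vartheta$ supported in $(-2,-1/2)$ and $\hat\vartheta(-1)=1$. The frequencies $0$ and $\pm N_j$, other than $N_k$, are at distance at least $N_k/4$ from $(N_k/2,2N_k)$. Therefore

$$\int W(\tau)N_k\vartheta(N_k\tau)\,d\tau=\tfrac12k^{-4}N_k^{1/2-d}\{B_k(0)+o(1)\}.$$

All moments of $\vartheta$ vanish, so an expansion of order $\alpha$ at $\lambda$ would make this integral $O(N_k^{-\alpha})$. Hence $\alpha\le d-1/2$. ■

Theorems 1 and 3 determine the order completely at linear indices. At almost every regular nonlinear index they determine the number of derivatives, but leave the best fractional order between $d-1$ and $d-1/2$. We do not claim that the dimension thresholds in Theorem 1(iii) and Theorem 2 are optimal.

## 3 Appendix: Proof of Lemma 2

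Let $Q\equiv(-1,1)^d$, $x=(x_1,y)$ and $\langle\xi\rangle\equiv(1+|\xi|^2)^{1/2}$. In Lemmas A1 and A2, the norms $|\cdot|_k$ are taken on $\bar Q$, and $\Delta$ is any number in $(0,1]$. Call $\lambda$ *$L$-monotone* if $|\lambda|_s\le L$ and $|\partial_1\lambda|\ge1/L$ on $Q$. For $g\in L^2(Q)$, define

$$\hat g_\lambda(\tau,\xi)\equiv\int_Qg(x)e^{-i(\tau\lambda(x)+\xi^\top y)}dx,\qquad E_\Delta(g,\lambda)\equiv\iint|\hat g_\lambda|^2\min\left\{1,\frac{\Delta\langle\tau\rangle}{\langle\xi\rangle}\right\}^{2M}d\tau\,d\xi .$$

The function $\hat g_\lambda$ is the Fourier transform of the push-forward $\tilde g$ of $g$ under $x\mapsto(\lambda(x),y)$. Hence $\|\hat g_\lambda\|_2\le C\|g\|_2$ whenever $|\partial_1\lambda|\ge1/L$.

The first lemma bounds all perturbations of size $\Delta$ by one quantity computed at the unperturbed index.

**Lemma A1:** *There are $C,\Delta_1>0$, depending only on $L$ and $d$, with the following property. If $\lambda$ is $L$-monotone, $\Delta\le\Delta_1$, $|h|_s\le L\Delta$, and $a$ has compact support in $Q$ with $|a|_{s-1}\le L$, then*

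$$[T_{\lambda+h}(ag)]_\Delta^2\le CE_\Delta(g,\lambda).$$

**Proof:** Use the coordinates $(t,y)=(\lambda(x),y)$ on the image $Q'$ of $Q$. In these coordinates $a$ and $h$ obey the same bounds up to constants. We must bound $[T(a\tilde g)]_\Delta$, where $T$ is the push-forward under $t+h(t,y)$. For small $\Delta_1$ we have $|\partial_th|\le1/2$, and each section of $Q'$ at fixed $y$ is an interval. Hence

$$\|b(t+h)\|_{L^2(Q')}\le C\|b\|_2\quad\text{for all }b\in L^2(\mathbf{R}). \tag{11}$$

Write $\tilde g=g_1+g_2$, where $\hat g_1$ is the restriction of $\hat g_\lambda$ to $\{\Delta\langle\tau\rangle\ge\langle\xi\rangle\}$. By (11) and duality,

$$[T(ag_1)]_\Delta^2\le\|T(ag_1)\|_2^2\le C\|g_1\|_2^2\le CE_\Delta(g,\lambda).$$

The other part satisfies

$$\iint|\hat g_2|^2\langle\tau\rangle^{2M}\langle\xi\rangle^{-2M}d\tau\,d\xi\le\Delta^{-2M}E_\Delta(g,\lambda). \tag{12}$$

By duality, $[w]_\Delta$ is the supremum of $|\int wB^{(M)}|$ over Schwartz functions $B$ with $\int|\hat B|^2\max\{|\tau|,1/\Delta\}^{2M}d\tau\le2\pi$. Such a $B$ satisfies $\|B^{(i)}\|_2\le\Delta^{M-i}$ for $0\le i\le M$.

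Since $B^{(M)}(t+h)=\{(1+\partial_th)^{-1}\partial_t\}^M[B(t+h)]$, the product rule gives

$$aB^{(M)}(t+h)=\sum_{j=0}^M\partial_t^j\left[c_jB(t+h)\right].$$

Each $c_j$ is supported in the support of $a$. It is a polynomial in $(1+\partial_th)^{-1}$, in derivatives of $a$ of order at most $M$, and in derivatives of $h$ of order at most $M+1$. As $s\ge2M+1$, the $c_j$ are bounded in $C^M$.

Whenever a $y$-derivative falls on $B(t+h)$, it produces a derivative of $h$, which is $O(\Delta)$. So for $|\beta|\le M$, (11) gives

$$\|\partial_y^\beta[c_jB(t+h)]\|_2\le C\sum_{i=0}^M\Delta^i\|B^{(i)}\|_2\le C\Delta^M .$$

By Parseval's identity, the Cauchy–Schwarz inequality and (12),

$$\left|\int T(ag_2)B^{(M)}\right|\le\sum_{j=0}^M\left|\iint g_2\,\partial_t^j[c_jB(t+h)]\,dt\,dy\right|\le CE_\Delta(g,\lambda)^{1/2}.\quad■$$

**Lemma A2:** *Let $V\subset\mathbf{R}^d$ be a Borel set such that $\lambda_\gamma$ is $L$-monotone for all $\gamma\in V$. Then, with $C$ depending only on $L$ and $d$:*

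*(a) $\int_VE_\Delta(g,\lambda_\gamma)\,d\gamma\le C\Delta^{d-1}\|g\|_2^2$.*

*(b) $E_\Delta(g,\lambda_\gamma)=o(\Delta^{d-1})$ as $\Delta\to0$, for almost every $\gamma\in V$.*

*(c) $\int_V\int|\tau|^{d-1}|\hat g_{\lambda_\gamma}(\tau,0)|^2d\tau\,d\gamma\le C\|g\|_2^2$.*

*(d) If $d\ge4$, then $\int_V\iint|\hat g_{\lambda_\gamma}|^2\tau^2\langle\xi\rangle^{-2}d\tau\,d\xi\,d\gamma\le C\|g\|_2^2$.*

**Proof:** The diameter of $V$ is at most $C$. Write $\gamma=(\gamma_1,\theta)$. By Fubini's theorem we may fix $\gamma_1$, absorb $\gamma_1x_1$ into $\lambda$, and let $\theta$ vary in a set of bounded diameter. Then

$$\hat g_{\lambda_\gamma}(\tau,\xi)=\hat g_\lambda(\tau,\xi+\tau\theta).$$

Let $G_R(\zeta)\equiv\int_{|\tau|>R}|\hat g_\lambda(\tau,\tau\zeta)|^2|\tau|^{d-1}d\tau$. The substitution $\xi=\tau\zeta$ gives $\int G_0=\|\hat g_\lambda\|_2^2\le C\|g\|_2^2$, which proves (c).

For $R\ge1$, shifting $\xi$ and treating $|\tau|\le R$ and $|\tau|>R$ separately gives

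$$E_\Delta(g,\lambda_\gamma)\le C(R\Delta)^{2M}\|g\|_2^2+\int\min\left\{1,\frac{2\Delta}{|\theta-\zeta|}\right\}^{2M}G_R(\zeta)\,d\zeta .$$

Since $2M>d-1$, the kernel has integral $C\Delta^{d-1}$. Taking $R=1$ proves (a).

After normalization, the kernel is a radially decreasing approximate identity, so its convolution with $G_R$ converges to $G_R$ at Lebesgue points. Hence, for almost every $\theta$ and all integers $R\ge1$,

$$\limsup_{\Delta\to0}\Delta^{-(d-1)}E_\Delta(g,\lambda_\gamma)\le CG_R(\theta).$$

As $R\to\infty$, $G_R(\theta)\to0$ wherever $G_0(\theta)<\infty$. This proves (b).

For (d), use $\tau^2\langle\xi-\tau\theta\rangle^{-2}\le|\theta-\xi/\tau|^{-2}$. When $d-1\ge3$, the integral of the right side over a set of $\theta$ of bounded diameter is bounded uniformly in $\xi/\tau$. ■

**Proof of Lemma 2(i)–(iii):** The claims are local in $\gamma$. Fix $\lambda\in C^s$ and $\gamma_0$ with $\lambda_{\gamma_0}$ regular. Choose a ball $V$ around $\gamma_0$ and finitely many open cubes in $\mathcal X$ covering $S$, so that on each cube one partial derivative of $\lambda_\gamma$ is bounded away from zero for all $\gamma\in V$.

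Multiply $a$ by a subordinate partition of unity. By the triangle inequality, we may treat one cube and one component $g$ of $f$ at a time. After permuting, translating and dilating coordinates, the cube is $Q$, the multiplier $a$ has compact support in $Q$, and each $\lambda_\gamma$ is $L$-monotone. Adding a constant to an index only translates the push-forward, so it changes none of the bounds.

(i) The bound on $\Omega_{\lambda_\gamma}$ follows from Lemmas A1 and A2(b). For $\omega_{\lambda_\gamma}$, expand $a=\sum_{k\in\mathbf{Z}^d}a_ke^{i\pi k^\top x}$, where $\sum_k|a_k|^2\langle k\rangle^{2(s-1)}\le C$. By the Cauchy–Schwarz inequality,

$$\left|\int_Qag\,e^{-i\tau\lambda_\gamma}dx\right|^2\le C\Phi_\gamma(\tau),\qquad\Phi_\gamma(\tau)\equiv\sum_k\langle k\rangle^{-2(s-1)}\left|\int_Qe^{i\pi k^\top x}g\,e^{-i\tau\lambda_\gamma}dx\right|^2 .$$

Apply Lemma A2(c) to each $e^{i\pi k^\top x}g$. Since $2(s-1)>d$, we get $\int|\tau|^{d-1}\Phi_\gamma(\tau)d\tau<\infty$ for almost every $\gamma\in V$. The claim follows because

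$$\sum_\Delta\Delta^{-(d-1)}\min\{1,|\Delta\tau|\}^{2M}\le C|\tau|^{d-1}.$$

(ii) Let $V'$ be the concentric ball of half the radius of $V$. Let $\gamma\in V'$ and $|\gamma'-\gamma|\le\Delta$. Lemma A1, applied at $\lambda_{\gamma'}$ with a larger $L$, gives $\Omega_{\lambda_\gamma}(\Delta)\le CE_\Delta(g,\lambda_{\gamma'})$ for small $\Delta$.

By Lemma A2(a) and Markov's inequality, the $\Delta$-neighborhood of

$$\mathcal{E}_\Delta\equiv\{\gamma\in V':\Omega_{\lambda_\gamma}(\Delta)>\Delta^\beta\}$$

has measure at most $C\Delta^{d-1-\beta}$. So $\mathcal{E}_\Delta$ is covered by $C\Delta^{-1-\beta}$ balls of radius $2\Delta$. The set of points lying in $\mathcal{E}_\Delta$ for infinitely many dyadic $\Delta$ therefore has Hausdorff dimension at most $\beta+1$.

(iii) Fix $\gamma$ for which the inner integral in Lemma A2(d) is finite, and use the coordinates $(t,y)=(\lambda_\gamma(x),y)$. Inequality (11) holds when $|h|_1$ is small. For $b\in C_c^\infty(\mathbf{R})$, let $w(t,y)\equiv\int_t^{t+h(t,y)}b$. Minkowski's inequality and (11) give

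$$\|w\|_{L^2(Q')}+\|\nabla_yw\|_{L^2(Q')}\le C|h|_1\|b\|_2.$$

Furthermore,

$$a\{b(t+h)-b(t)\}=\partial_t(aw)-w\,\partial_ta-a\,b(t+h)\,\partial_th .$$

Integrate this identity against $\tilde g$. The last two terms contribute at most $C|a|_1|h|_1\|b\|_2$. So does the first, by Parseval's identity and the choice of $\gamma$. Taking the supremum over $\|b\|_2\le1$ proves the claim. ■

**Proof of Lemma 2(iv):** Fix $\lambda\in C^s$. By Sard's theorem for $\nabla\lambda$, the index $\lambda_\gamma$ is Morse for almost every $\gamma$. Fix such a $\gamma_0$. It suffices to prove the bound for almost every $\gamma$ in a small ball $V$ around $\gamma_0$.

Let $\lambda'$ range over a small $C^2$ neighborhood of $\lambda_{\gamma_0}$. Near each of the finitely many critical points of $\lambda_{\gamma_0}$ in $S$, the map $\nabla\lambda'$ is uniformly bi-Lipschitz. Elsewhere on $S$ it is bounded away from zero. So for every $\rho>0$, the set $\{x\in S:|\nabla\lambda'(x)|\le2\rho\}$ is covered by $C$ balls of radius $C\rho$.

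For dyadic $\rho$, let $\ell\equiv\kappa\rho$, where $\kappa>0$ is a small constant. Call a cube $\ell(j+Q)$, $j\in\mathbf{Z}^d$, *active* for $\lambda'$ if it contains a point of $S$ where $\rho/2\le|\nabla\lambda'|\le2\rho$. Only $\rho\le C$ occur, and at most $C$ cubes are active for each $\rho$. If $\kappa$ is small, an active cube lies in $\mathcal X$, and throughout it $|\nabla\lambda'|\le3\rho$ and one partial derivative has modulus at least $\rho/C$.

The push-forward under $\lambda'$ of a bounded function on an active cube has supremum $O(\rho^{d-2})$ and $L^1$ norm $O(\rho^d)$. Its $L^2$ norm is therefore $O(\rho^{d-1})$. Summing over scales, for $|a|\le1$ and $\rho_0>0$,

$$\|T_{\lambda'}(af\,1\{|\nabla\lambda'|\le2\rho_0\})\|_2\le C\rho_0^{d-1}. \tag{13}$$

Now let $\gamma\in V$, $|h|_s\le\Delta$ and $|a|_{s-1}\le1$. Let $\rho_0$ be the least dyadic number above $C_0\sqrt\Delta$, with $C_0$ fixed below. Take smooth nonnegative $\eta$ and $\chi$, compactly supported in $\{1/2<|x|<2\}$ and $Q$ respectively, with $\sum_\rho\eta(x/\rho)=1$ for $x\ne0$ and $\sum_j\chi(x-j)=1$. Split $af$ into the pieces

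$$af\,\eta(\nabla\lambda_\gamma/\rho)\,\chi(x/\ell-j),\qquad\rho\ge\rho_0,\ j\in\mathbf{Z}^d, \tag{14}$$

and a remainder supported where $|\nabla\lambda_\gamma|\le\rho_0$. By (13) with $\lambda'=\lambda_\gamma+h$, the push-forward of the remainder has squared seminorm at most $C\Delta^{d-1}$.

A piece (14) vanishes unless its cube is active for $\lambda_\gamma$. On such a cube, put $x=\ell(j+x')$ and

$$\tilde\lambda(x')\equiv\frac{\lambda_\gamma(x)-\lambda_\gamma(\ell j)}{\ell\rho},\qquad\tilde h(x')\equiv\frac{h(x)-h(\ell j)}{\ell\rho},\qquad\tilde\Delta\equiv\frac\Delta{\ell\rho}.$$

After a permutation of coordinates, $\tilde\lambda$ is $L$-monotone, $|\tilde h|_s\le L\tilde\Delta$, and the multiplier of $f$ in (14) has $C^{s-1}$ norm at most $L$ in $x'$. Here $L$ does not depend on $\rho$, $j$, $\gamma$, $\Delta$ or $C_0$. Fix $C_0$ so large that $\tilde\Delta\le\Delta_1$.

Let $\tilde f(x')\equiv f(x)$, so that $\|\tilde f\|_{L^2(Q)}\le C$. By scaling and Lemma A1, the push-forward of the piece has squared seminorm at most

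$$C\frac{\ell^{2d}}{\ell\rho}E_{\tilde\Delta}(\tilde f,\tilde\lambda)\le C\rho^{2d-2}E_{\tilde\Delta}(\tilde f,\tilde\lambda). \tag{15}$$

This bound does not involve $a$ or $h$.

The index $\tilde\lambda$ depends on $\gamma$ only through the term $(\gamma/\rho)^\top x'$. Apply Lemma A2(a) with parameter $\gamma/\rho$, once for each choice of the monotone coordinate. The integral of (15) over those $\gamma\in V$ for which the cube is active is then at most

$$C\rho^{2d-2}\rho^d(\Delta/\rho^2)^{d-1}=C\rho^d\Delta^{d-1}.$$

At scale $\rho$, $O(\rho^{-d})$ cubes meet $S$, and there are $O(\log(1/\Delta))$ scales. For each $\gamma$, only $O(\log(1/\Delta))$ of these cubes are active in total. By the triangle and Cauchy–Schwarz inequalities, $\Omega_{\lambda_\gamma}(\Delta)$ is bounded by a measurable function of $\gamma$ whose integral over $V$ is at most $C\Delta^{d-1}\log^2(1/\Delta)$.

Thus, for almost every $\gamma\in V$, $\sum_\Delta\Delta^{-\beta}\Omega_{\lambda_\gamma}(\Delta)<\infty$ for all rational $\beta<d-1$. This proves the claim. ■

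## References

[1] Beresnevich, V. and S. Velani (2006): "A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures," *Annals of Mathematics*, 164, 971-992.

[2] Escanciano, J. C., D. Jacho-Chávez and A. Lewbel (2014): "Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing," *Journal of Econometrics*, 178, 426-443.

[3] Escanciano, J. C. and T. Pérez-Izquierdo (2026): "Automatic locally robust GMM with machine-learning-generated regressors," arXiv:2301.10643.

[4] Falconer, K. J. (1982): "Hausdorff dimension and the exceptional set of projections," *Mathematika*, 29, 109-115.

[5] Hahn, J. and G. Ridder (2013): "Asymptotic variance of semiparametric estimators with generated regressors," *Econometrica*, 81, 315-340, and its supplement.

[6] Hörmander, L. (1990): *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer.

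[7] Hunt, B. R., T. Sauer and J. A. Yorke (1992): "Prevalence: a translation-invariant 'almost every' on infinite-dimensional spaces," *Bulletin of the American Mathematical Society*, 27, 217-238.

[8] Ichimura, H. and S. Lee (2010): "Characterization of the asymptotic distribution of semiparametric M-estimators," *Journal of Econometrics*, 159, 252-266. Corrigendum (2018), 202, 306-307.

[9] Jaffard, S. (2000): "On the Frisch–Parisi conjecture," *Journal de Mathématiques Pures et Appliquées*, 79, 525-552.

[10] Lions, P.-L. and C. Villani (1995): "Régularité optimale de racines carrées," *Comptes Rendus de l'Académie des Sciences, Série I*, 321, 1537-1541.

[11] Mammen, E., C. Rothe and M. Schienle (2016): "Semiparametric estimation with generated covariates," *Econometric Theory*, 32, 1140-1177.

[12] Moser, J. (1966): "A rapidly convergent iteration method and non-linear partial differential equations I," *Annali della Scuola Normale Superiore di Pisa*, 20, 265-315.

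[13] Peres, Y. and W. Schlag (2000): "Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions," *Duke Mathematical Journal*, 102, 193-251.

[14] Salem, R. and A. Zygmund (1947): "On a theorem of Banach," *Proceedings of the National Academy of Sciences*, 33, 293-295.

[15] Song, K. (2012): "On the smoothness of conditional expectation functionals," *Statistics and Probability Letters*, 82, 1028-1034.

[16] Song, K. (2014): "Semiparametric models with single-index nuisance parameters," *Journal of Econometrics*, 178, 471-483.
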